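\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}
\def\bP{\mathbf P}\def\bT{\mathbf T}\def\bDelta{\boldsymbol\Delta}
\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\calM{\mathcal M}\def\calP{\mathcal P}
\def\Err{{\rm Err}}\def\F{{\rm F}}

\begin{document}
\title{A Short Proof of Convergence for Regularized Tensor Decomposition
on Mixture Multi-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jing, Li, Lyu and Xia showed that regularized tensor power iteration recovers the
latent subspaces of a mixture multi-layer network even when each layer is very sparse.
The hard part of their proof is a concentration inequality for tensor incoherent norms.
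We prove a stronger inequality in about half a page, by dominating the noise with the
sum of the slices of the adjacency tensor. A short proof of their convergence theorem
follows, with a weaker signal condition and a smaller error bound. For rank $r\le1024$
the theorem is recovered as stated. For large $r$ we show that its warm start condition
is insufficient, and we prove a corrected version, which attains the stated rate
whenever $r^2\le n\log n$.
\end{abstract}

\section{Introduction}

A multi-layer network records $L$ kinds of relations among the same $n$ nodes. One layer
may be too sparse to reveal any communities, so layers have to be pooled, and this is
delicate when their communities differ. For this situation \citet{JLLX} introduced the
mixture multi-layer stochastic block model (MMSBM) and the algorithm TWIST. We refer to
their paper as JLLX and use the numbering of its February 2020 version. Its main theorem,
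Theorem~2, says that the power iteration in TWIST contracts to a small neighborhood of
the truth. In balanced models it only needs $Lnp$ to exceed a power of $\log n$, where
$p$ is the largest edge probability.

The difficulty is to control the noise at the scale $\sqrt{np}$, which may tend to zero.
Operator norms of sparse random tensors are bounded in \citet{LCL} and \citet{ZZ21}, and
sharp results are obtained in \citet{LP} and \citet{ZZ26}. That norm stays of order at
least one, so it cannot serve here. The smaller incoherent norm is introduced in
\citet{YZ17} and applied to hypergraphs in \citet{KSX}. Theorem~1 of JLLX bounds it for
multi-layer networks, and a version for signed layers is given in \citet{Pensky}. The
proof in JLLX symmetrizes the noise, discretizes all three test vectors, controls the
sparsity of fibers and slices, and applies entropy estimates of \citet{YZ16,YZ17} in two
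separate sparsity regimes. We are not aware of a simpler proof in the literature.

This paper makes three contributions.

First, we prove the concentration inequality without symmetrization, sparsity counts,
entropy lemmas or case distinctions. A scalar exponential inequality bounds the noise in
any test direction by a nonnegative sum. The signs of the incoherent vector do not appear
in this sum, so it depends on the data through one fixed matrix. After rounding one test
vector, that matrix is paired with a matrix of rank $O(\log n)$, and the matrix Bernstein
inequality finishes the proof.

Secondly, we treat the regularization step as multiplication by a diagonal matrix, and we
bound the noise uniformly over such matrices. We then need neither the Lipschitz property
of the regularization nor the comparison of tensor and matrix norms, both of which JLLX
import from other papers. No lemma of JLLX is used.

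Finally, we examine large ranks. The printed theorem is false for $r=10^5$, and we repair
it by shrinking the warm start radius. Section~\ref{sec:PI} compares the two statements
in full.

Several ingredients are borrowed. The function $\min(t^2,|t|)$ below encodes the light and
heavy pairs of \citet{FKS}. Dyadic rounding and discarding the signs of heavy pairs also
belong to that method; see \citet{LP} for a recent account. Lemma~\ref{lem:dom} is a variant
of the self-normalized inequalities of \citet{BT}. Lemma~\ref{lem:groth} is the little
Grothendieck inequality with its usual Gaussian proof \citep[see][]{AN}. The expansion of
one iteration into three terms follows \citet{ZX} and JLLX, and the K-means argument follows
\citet{LR}.

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the algorithm.
Section~\ref{sec:prelim} states the noise bounds and Section~\ref{sec:main} the main results.
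Section~\ref{sec:disc} concludes, and Section~\ref{sec:proofs} contains all proofs.

\section{Model framework}\label{sec:model}

Each layer $l\in[L]$ has a label $\ell_l\in[m]$, and we condition on these labels. Class $j$
contains $L_j\ge1$ layers. It has a membership matrix $Z_j\in\{0,1\}^{n\times K_j}$, with a
single one in each row, and a symmetric probability matrix $B_j$. The adjacency tensor
$\bA\in\{0,1\}^{n\times n\times L}$ has symmetric layers, its entries $A_{ijl}$ with $i\le j$
are independent, and its $l$-th layer has mean $Z_{\ell_l}B_{\ell_l}Z_{\ell_l}^\top$. Write
\[
\bP=\EE\bA,\qquad \bDelta=\bA-\bP,\qquad p=\max_{i,j,l}P_{ijl}.
\]
We assume $n\ge2$ and $L\le n$ throughout. The latter is assumed in Theorem~1 of JLLX, on
which their Theorem~2 rests.

Two nodes share a \emph{global community} if their rows in $\bar Z=(Z_1,\dots,Z_m)$ agree.
Let $\bar K$ be the number of global communities and let $\bar Z=\bar U\bar D\bar R^\top$ be
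a thin SVD of rank $r$. Let $\bar W$ be the $L\times m$ matrix with entries
$L_j^{-1/2}\mathbf 1(\ell_l=j)$, and let $\bar\bB$ be the $r\times r\times m$ tensor with
slices $\bar R^\top{\rm diag}(0,\dots,B_j,\dots,0)\bar R$. Multiplying out gives
\begin{equation}\label{eq:tucker}
\bP=\bar\bC\times_1\bar U\times_2\bar U\times_3\bar W,\qquad
\bar\bC=\bar\bB\times_1\bar D\times_2\bar D\times_3{\rm diag}(L_j^{1/2}).
\end{equation}
As in JLLX, $\bar\bC$ is assumed to have Tucker ranks $(r,r,m)$ with $m\le r$.

\section{Methodology: regularized power iteration}\label{sec:method}

Let $V$ have orthonormal columns. Its regularization $\calP_\delta(V)$, which goes back to
\citet{KMO}, is the matrix of left singular vectors of $DV$, where
\begin{equation}\label{eq:D}
D={\rm diag}(d_i),\qquad d_i^{-1}=\max\{1,\ \|V(i,:)\|/\delta\}.
\end{equation}
Let $\calM_k$ denote unfolding along mode $k$. Step $t$ of the iteration forms
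$\widetilde U=\calP_{\delta_1}(\widehat U^{(t-1)})$ and
$\widetilde W=\calP_{\delta_2}(\widehat W^{(t-1)})$, and returns
\begin{itemize}
\item $\widehat U^{(t)}$, the top $r$ left singular vectors of
$\calM_1(\bA)(\widetilde U\otimes\widetilde W)$;
\item $\widehat W^{(t)}$, the top $m$ left singular vectors of
$\calM_3(\bA)(\widetilde U\otimes\widetilde U)$.
\end{itemize}
As in Section~4.3 of JLLX, $\delta_1$ and $\delta_2$ are the largest row norms of $\bar U$
and $\bar W$. TWIST clusters nodes and layers by K-means on the rows of the last iterates.

\section{Preliminary results}\label{sec:prelim}

\subsection{Notations and standard tools}

The letters $c,C$ denote positive absolute constants that may change between lines. We write
$\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm and
$\|\cdot\|_{2,\infty}$ for the largest row norm. Put $(V_1,V_2,V_3)=(\bar U,\bar U,\bar W)$,
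let $n_k\times r_k$ be the size of $V_k$, and define
\[
\sigma=\min_k\sigma_{r_k}\big(\calM_k(\bar\bC)\big),\qquad
\mu=\max_k\sqrt{n_k}\,\|V_k\|_{2,\infty},\qquad n_*=n\vee r^2 .
\]
Thus $\mu=\delta_1\sqrt n\vee\delta_2\sqrt L\ge\sqrt r$. Given a mode $k$, we call the other
two modes $a<b$. With $O$ ranging over orthogonal matrices, the error is measured by
\[
{\rm d}(\widehat V,V)=\min_O\|\widehat V-VO\|,\qquad
\Err(t)={\rm d}(\widehat U^{(t)},\bar U)\vee{\rm d}(\widehat W^{(t)},\bar W).
\]
We use two standard facts.
\begin{itemize}
\item \emph{Nets} \citep[Sections 4.2 and 4.4]{Ver}. The unit sphere of $\mathbb R^d$ has a
$1/4$-net of at most $9^d$ points. Any matrix satisfies $\|M\|\le2\max x^\top My$, with $x$
and $y$ ranging over such nets.
\item \emph{Matrix Bernstein inequality} \citep[Theorem 1.6]{Tropp}. Let $X_e$ be independent
centered matrices with at most $n^2$ rows and columns. Suppose that $\|X_e\|\le R$, and that
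$\sum\EE X_eX_e^\top$ and $\sum\EE X_e^\top X_e$ have norm at most $v$. Then with probability
at least $1-n^{-9}$,
\begin{equation}\label{eq:MB}
\Big\|\sum\nolimits_eX_e\Big\|\le C\big(\sqrt{v\log n}+R\log n\big).
\end{equation}
\end{itemize}

\subsection{A concentration inequality}

Both of our noise bounds come from the following scalar inequality.

\begin{lemma}[Domination]\label{lem:dom}
Let $\phi(t)=\min(t^2,|t|)$. If $\xi_e\sim{\rm Bern}(p_e)$ are independent and $t_e$ are fixed
real numbers, then for $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_e(\xi_e-p_e)\,t_e\le u+\sum_e(\xi_e+p_e)\,\phi(t_e).
\]
\end{lemma}

We measure the noise by letting one test vector range over a cube:
\[
N_k=\sup\big\{\langle\bDelta,u_1\otimes u_2\otimes u_3\rangle:\
\|u_k\|_\infty\le1,\ \|u_a\|\le1,\ \|u_b\|\le1\big\}.
\]
The incoherent norm $\|\bDelta\|_{k,\delta}$ is the same supremum with $u_k$ constrained by
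$\|u_k\|_\infty\le\delta$ and $\|u_k\|\le1$. In particular it is at most $\delta N_k$.

\begin{theorem}[Concentration]\label{thm:CI}
If $Lnp\ge\log n$, then with probability at least $1-n^{-2}$,
\[
N_k\le C\sqrt{n_k}\sqrt{np}\,\log n,\qquad k=1,2,3.
\]
On this event $\|\bDelta\|_{k,\delta}\le C\delta\sqrt{n_k}\sqrt{np}\,\log n$ for all $k$ and $\delta$.
\end{theorem}

Under the same hypothesis, Theorem~1 of JLLX bounds $\PP(\|\bDelta\|_{k,\delta}\ge3t)$ by
$2n^{-2}$ plus a further term, for
\[
t\ge\max\{C,\ C\delta\sqrt{n_k}\log n\}\sqrt{np}\,\log(\delta^2n_k)\log n .
\]
Theorem~\ref{thm:CI} implies this and saves a factor $\log(\delta^2n_k)\log n$. Here and below,
logarithmic factors in JLLX are read as at least $\log2$, since their conditions degenerate
when these factors vanish.

\subsection{Incoherent and truncated factors}

The next lemma passes from test vectors to test matrices with no loss in the rank.

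\begin{lemma}[Little Grothendieck inequality]\label{lem:groth}
For all matrices $X$ and $Y$ with $n_a$ and $n_b$ rows,
\[
\|\calM_k(\bDelta)(X\otimes Y)\|\le\sqrt{\pi/2}\,
\min\big\{N_b\|X\|\|Y\|_{2,\infty},\ N_a\|X\|_{2,\infty}\|Y\|\big\}.
\]
\end{lemma}

The last two lemmas say that shrinking rows neither inflates the noise nor destroys the signal.

\begin{lemma}[Noise after truncation]\label{lem:noise}
If $Lnp\ge\mu^4\log n$, then with probability at least $1-n^{-2}$,
\[
\|\calM_k(\bDelta)(DV_a\otimes D'V_b)\|\le C\sqrt{n_*p}
\]
for all $k$ and all diagonal matrices $D,D'$ with entries in $[0,1]$.
\end{lemma}

\begin{lemma}[Signal after truncation]\label{lem:signal}
Let $V$ and $\widehat V=V+E$ have orthonormal columns, with $\|V\|_{2,\infty}\le\delta$,
$\|E\|\le1/4$ and $\|E\|_\F\le8$. If $D$ is the matrix \eqref{eq:D} for $\widehat V$, then
$\sigma_{\min}(V^\top D\widehat V)\ge1/36$.
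\end{lemma}

\section{Main results}\label{sec:main}

\subsection{Error bound of the iteration}\label{sec:PI}

\begin{theorem}[Convergence]\label{thm:PI}
There are absolute constants $C_0,C_1$ with the following property. Suppose that
\[
\Err(0)\le\varepsilon_r:=\min\Big\{\frac14,\frac8{\sqrt r}\Big\}
\qquad\text{and}\qquad \sigma\ge C_0\,\mu\sqrt{n_*p}\,\log n .
\]
Then with probability at least $1-2n^{-2}$,
\begin{enumerate}
\item $\Err(t)\le\frac12\Err(t-1)+C_1\sqrt{n_*p}/\sigma$ for all $t\ge1$;
\item $\Err(t)\le3C_1\sqrt{n_*p}/\sigma$ for all $t\ge\log_2(\sigma/\sqrt{np})$, and in
particular for all $t\ge\log_2n$.
\end{enumerate}
The event does not depend on the initialization, which may therefore be computed from $\bA$.
\end{theorem}

Theorem~2 of JLLX assumes $\Err(0)\le1/4$ and
\[
\sigma\ge\sqrt{r\wedge2m}\,(C+C\mu\log n)\log(\mu^2)\sqrt{np}\,\log n .
\]
It draws the same two conclusions, with the same probability, and with
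$\sqrt{np\log n}+\delta_1\delta_2\log n$ in place of $\sqrt{n_*p}$. The statements compare as
follows.
\begin{enumerate}
\item If $r\le1024$, then $\varepsilon_r=1/4$ and $n_*\le1024n$. So Theorem~\ref{thm:PI}
contains the original theorem. It saves a factor $\log n$ in the signal condition and
$\sqrt{\log n}$ in the error.
\item For larger $r$ our warm start radius is smaller. Some reduction is unavoidable, because
the original statement is false for large $r$ (Proposition~\ref{prop:ex}).
\item Our signal condition and error bound are at least as good as the original ones whenever
$r^2\le n\log n$. For $r^2\gg n\log n$ we do not obtain the printed rate. The argument of
JLLX does not reach that range either. It needs
$\|\calM_3(\bDelta)(\bar U\otimes\bar U)\|=O(\sqrt{np\log n})$, but each row of this matrix has
mean squared norm of order $r^2p$ when all edge variances are of order $p$.
\end{enumerate}

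\subsection{Consistency of node and layer clustering}

Assume now the regularity conditions of JLLX: $\sigma_{r_k}(\calM_k(\bar\bB))\ge cp$ for all $k$,
$\sigma_1(\bar D)\le\kappa_0\sigma_r(\bar D)$, $L_j\asymp L/m$ for all $j$, and each global
community has at least $cn/\bar K$ nodes. The constants in the next result depend on those in
these conditions. K-means refers to a global minimizer of its objective.

\begin{corollary}\label{cor:cluster}
Suppose also that $\Err(0)\le\varepsilon_r$, $r^2\le n$ and
$Lnp\ge C\kappa_0^6r^2\big(\bar K+(r/m)\log^2n\big)$. After $t\ge\log_2n$ iterations, with
probability at least $1-2n^{-2}$, the proportions of misclustered nodes and layers are at most
\[
\frac{C'\kappa_0^6r^2}{Lnp}\qquad\text{and}\qquad\frac{C'\kappa_0^4r^2}{mLnp}.
\]
\end{corollary}

These are the rates in Theorems~3 and~4(1) of JLLX with a factor $\log n$ removed. If
$m\le\log^2n$, their sparsity condition implies ours, and it also implies $r^2\le n$ because
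$Lnp\le n^2$.

\subsection{Warm initialization for large ranks}

\begin{proposition}\label{prop:ex}
Let $r=10^5$. For arbitrarily large $n$ there are an MMSBM with $m=L=1$, $p=1/2$, $\mu=\sqrt r$
and $\sigma=n/(2r)$, and an initialization with $\Err(0)\le1/4$, such that $\Err(1)\ge1/2$ with
probability at least $1/24$.
\end{proposition}

For large $n$ this model meets the signal condition of JLLX, whose theorem would then give
$\Err(1)\le1/8+o(1)$ with probability tending to one. The cause is that row truncation is
stable in the Frobenius norm, whereas $\Err$ is a spectral distance.

\section{Conclusion and discussion}\label{sec:disc}

The convergence of TWIST on sparse networks follows from a scalar exponential inequality,
ordinary nets and the matrix Bernstein inequality. Theorem~\ref{thm:CI} uses no structure of
$\bP$, and Theorem~\ref{thm:PI} uses only its Tucker decomposition. We have not revisited the
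further results of JLLX on exact recovery, local clustering and the construction of a warm
start. We do not claim that the radius $8/\sqrt r$, the term $r^2$ in $n_*$ or the logarithm in
Theorem~\ref{thm:CI} is optimal.

\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:CI} and Lemma~\ref{lem:noise} bound seminorms of $\bDelta$, so we may treat the
parts $i\le j$ and $i>j$ of $\bA$ separately. In those two proofs we therefore take \emph{all}
entries to be independent, with means at most $p$, and we fix $k$. There are two parts and three
modes, so a failure probability of $2n^{-8}\le n^{-2}/6$ suffices.

\subsection{Proof of Lemma~\ref{lem:dom}}

For every real $t$ we have $e^{t-\phi(t)}\le1+t+\phi(t)$. If $|t|\le1$ this follows from
$e^t\le1+t+t^2$. Otherwise the left side is at most one and the right side is at least one. Hence
\[
\EE\exp\{(t_e-\phi(t_e))\xi_e\}\le1+p_e(t_e+\phi(t_e))\le\exp\{p_e(t_e+\phi(t_e))\}.
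\]
By independence, $\EE\exp\sum_e\{(\xi_e-p_e)t_e-(\xi_e+p_e)\phi(t_e)\}\le1$. Apply Markov's
inequality.\qed

\subsection{Proof of Theorem~\ref{thm:CI}}

Index the modes $a,b,k$ by $i,j,l$. Put $q=n_kp$, $\lambda=\sqrt{n/q}$ and $S_{ij}=\sum_lA_{ijl}$.
Then $\EE S_{ij}\le q$ and $nq\ge\log n$. By \eqref{eq:MB} with $R=1$ and $v=nq$, with probability
at least $1-n^{-9}$,
\begin{equation}\label{eq:S}
\|S-\EE S\|\le C\sqrt{nq\log n}.
\end{equation}
We have $N_k\le2\max\langle\bDelta,x\otimes y\otimes z\rangle$, where $x,y$ range over $1/4$-nets
and $z$ over $\{\pm1\}^{n_k}$. Apply Lemma~\ref{lem:dom} with $t_{ijl}=\lambda x_iy_jz_l$ and
$u=15n$ to each of these at most $162^n$ triples. Since $\phi$ is even, with probability at least
$1-e^{-9n}$ they all satisfy
\begin{equation}\label{eq:dom}
\lambda\langle\bDelta,x\otimes y\otimes z\rangle\le15n+\sum_{i,j}(S+\EE S)_{ij}\,\phi(\lambda x_iy_j).
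\end{equation}
Round $|x_i|\vee n^{-1/2}$ up to an integer power of two, called $\bar x_i$, and set
$F_{ij}=\phi(\lambda\bar x_iy_j)\ge\phi(\lambda x_iy_j)$. We have $\|\bar x\|^2\le8$, and $F$ has
at most $1+\log_2n$ distinct rows. Using $\phi(t)\le t^2$ and $\phi(t)\le|t|$ in turn,
\[
\sum_{i,j}F_{ij}\le8\lambda^2,\qquad\|F\|_\F\le\sqrt8\,\lambda,\qquad{\rm rank}(F)\le1+\log_2n .
\]
By \eqref{eq:S}, the sum in \eqref{eq:dom} is therefore at most
\begin{align*}
2\langle\EE S,F\rangle+\langle S-\EE S,F\rangle
&\le16q\lambda^2+\|S-\EE S\|\sqrt{{\rm rank}(F)}\,\|F\|_\F\\
&\le16n+C\lambda\sqrt{nq}\,\log n .
\end{align*}
Divide \eqref{eq:dom} by $\lambda$ and use $n/\lambda=\sqrt{nq}$.\qed

\subsection{Proof of Lemma~\ref{lem:groth}}

By symmetry it suffices to prove the first bound. Contract mode $k$ of $\bDelta$ with a unit vector
$x$ to get an $n_a\times n_b$ matrix $M$. Then $\|Mz\|\le N_b\|z\|_\infty$ for all $z$, and
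\[
\|x^\top\calM_k(\bDelta)(X\otimes Y)\|=\|X^\top MY\|_\F\le\|X\|\,\|MY\|_\F .
\]
Let $g$ be a standard Gaussian vector and $z_j=\|Y(j,:)\|\,{\rm sign}(Y(j,:)g)$, so that
$\EE zg^\top=\sqrt{2/\pi}\,Y$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's
inequality gives
\[
(2/\pi)\|MY\|_\F^2=\|\EE(Mz)g^\top\|_\F^2\le\EE\|Mz\|^2\le N_b^2\|Y\|_{2,\infty}^2 .
\]
Take the supremum over $x$.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Index the modes $k,a,b$ by $i,j,l$, and let $w_{jl}=(V_a(j,:)\otimes V_b(l,:))^\top$. Then
$\sum_{j,l}w_{jl}w_{jl}^\top=I$ and $\|w_{jl}\|^2\le\mu^4/(nL)\le p/\log n$. For each $i$, apply
\eqref{eq:MB} to $\sum_{j,l}\Delta_{ijl}w_{jl}w_{jl}^\top$ with $R=p/\log n$ and $v=pR$. With
probability at least $1-n^{-8}$,
\begin{equation}\label{eq:gram}
\max_i\Big\|\sum_{j,l}(A_{ijl}+P_{ijl})\,w_{jl}w_{jl}^\top\Big\|\le Cp .
\end{equation}
The norm in the lemma is convex in each of $D$ and $D'$. So it is at most
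$2\max\langle\bDelta,\bT\rangle$ over the tensors $T_{ijl}=x_id_jd'_l\langle w_{jl},y\rangle$ with
$x,y$ in $1/4$-nets and $d_j,d'_l\in\{0,1\}$. There are at most $9^{n+r^2}4^n\le324^{n_*}$ such
tensors, and \eqref{eq:gram} gives $\sum(A_{ijl}+P_{ijl})T_{ijl}^2\le Cp$ for each. Let
$\lambda=\sqrt{n_*/p}$ and apply Lemma~\ref{lem:dom} to $\lambda\bT$ with $u=15n_*$. Outside a
further event of probability $e^{-9n}$, all of them satisfy
\[
\langle\bDelta,\bT\rangle\le15n_*/\lambda+C\lambda p\le C\sqrt{n_*p},
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Take a unit vector $v$ and put $w=Vv$, so that $\|w\|=1$ and $|w_i|\le\delta$. By \eqref{eq:D},
$d_i^{-1}\le1+\|E(i,:)\|/\delta$. Thus
\[
w^\top D^{-1}w\le1+\sum_i|w_i|\,\|E(i,:)\|\le1+\|E\|_\F\le9 .
\]
By Cauchy--Schwarz, $s:=\|D^{1/2}w\|\ge1/3$. Since $\|Dw\|\le s$, we get
$v^\top V^\top D\widehat Vv=s^2+\langle Dw,Ev\rangle\ge s(s-1/4)\ge1/36$.\qed

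\subsection{Proof of Theorem~\ref{thm:PI}}

By \eqref{eq:tucker}, $\sigma\|V_k\|_{2,\infty}\le\|\calM_k(\bP)\|_{2,\infty}\le p\sqrt{n^2L/n_k}$.
Hence
\begin{equation}\label{eq:musigma}
\mu\sigma\le np\sqrt L .
\end{equation}
With the signal condition, this gives $\sqrt{Lnp}\ge C_0\mu^2\log n$. So for $C_0\ge2$ both
Theorem~\ref{thm:CI} and Lemma~\ref{lem:noise} apply. We work on the intersection of their events,
and the rest of the proof is deterministic.

Suppose that $\varepsilon:=\Err(t-1)\le\varepsilon_r$. Write the iterate at time $t-1$ in mode $j$
as $\widehat V_j=V_jO_j+E_j$, with $O_j$ orthogonal and $\|E_j\|\le\varepsilon$, and let $D_j$ be
its matrix \eqref{eq:D}. Since $\|E_j\|_\F\le\sqrt r\,\varepsilon\le8$, Lemma~\ref{lem:signal}
applies with $V=V_jO_j$. In particular the singular values of $D_j\widehat V_j$ lie in $[1/36,1]$.
The regularized iterate is therefore $\widetilde V_j=D_j\widehat V_jH_j$ for a square matrix $H_j$
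with singular values in $[1,36]$, and $\sigma_{\min}(V_j^\top\widetilde V_j)\ge1/36$.

For $k\in\{1,3\}$, the next iterate $Q$ consists of the top $r_k$ left singular vectors of $M+\Xi$,
where
\[
M=V_k\calM_k(\bar\bC)\big(V_a^\top\widetilde V_a\otimes V_b^\top\widetilde V_b\big),\qquad
\Xi=\calM_k(\bDelta)\big(D_a\widehat V_a\otimes D_b\widehat V_b\big)(H_a\otimes H_b).
\]
The matrix $M$ has the column space of $V_k$, and $\sigma_{r_k}(M)\ge\sigma/36^2$. To bound $\Xi$,
expand
\[
D_a\widehat V_a\otimes D_b\widehat V_b
=D_aV_aO_a\otimes D_bV_bO_b+D_aE_a\otimes D_b\widehat V_b+D_aV_aO_a\otimes D_bE_b .
\]
Lemma~\ref{lem:noise} handles the first term. In each other term, one factor has spectral norm at
most $\varepsilon$, and the other, in mode $j$ say, has row norms at most $\mu/\sqrt{n_j}$.
Lemma~\ref{lem:groth} and Theorem~\ref{thm:CI} then give
\[
\|\Xi\|\le C\big(\sqrt{n_*p}+\varepsilon\mu\sqrt{np}\,\log n\big).
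\]
Let $\Pi=I-QQ^\top$. Since $M$ has rank $r_k$,
\[
\sigma_{r_k}(M)\|\Pi V_k\|\le\|\Pi M\|\le\sigma_{r_k+1}(M+\Xi)+\|\Xi\|\le2\|\Xi\| .
\]
If $\theta$ is the largest principal angle between $Q$ and $V_k$, then
${\rm d}(Q,V_k)\le2\sin(\theta/2)\le\sqrt2\sin\theta=\sqrt2\|\Pi V_k\|$. So for an absolute
constant $C_1\ge1$,
\[
\Err(t)\le\eta+\varepsilon\,\frac{C_1\mu\sqrt{np}\,\log n}{\sigma},\qquad
\eta:=\frac{C_1\sqrt{n_*p}}{\sigma}.
\]
Take $C_0=12C_1$. Then $\Err(t)\le\eta+\varepsilon/2$, and $\mu\ge\sqrt r$ gives
$\eta\le1/(8\sqrt r)\le\varepsilon_r/2$. Thus $\Err(t)\le\varepsilon_r$, and the first claim follows
by induction. Iterating it gives $\Err(t)\le2^{-t}+2\eta$. This proves the second claim, since
$\sigma/\sqrt{np}\le\sqrt{Lnp}\le n$ by \eqref{eq:musigma}.\qed

\subsection{Proof of Corollary~\ref{cor:cluster}}

From $\|\bar Z\|_\F^2=nm$ we get
$\kappa_0^{-2}nm/r\le\sigma_r^2(\bar D)\le\sigma_1^2(\bar D)\le\kappa_0^2nm/r$. Also
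$\delta_1\le\sqrt m/\sigma_r(\bar D)$ and $\delta_2\le C\sqrt{m/L}$. With \eqref{eq:tucker}, these
give $\mu\le C\kappa_0\sqrt r$ and $\sigma\ge c\,np\sqrt{mL}/(\kappa_0^2r)$. So
Theorem~\ref{thm:PI} applies with $n_*=n$, and
\[
\Err(t)^2\le C\kappa_0^4r^2/(mLnp).
\]

Suppose that $X$ has $K$ distinct rows, at mutual distances at least $\gamma$. Run K-means on
$\widehat X$ and replace each row by its center to get $X^*$. Optimality gives
$\|X^*-X\|_\F\le2\|\widehat X-X\|_\F$. Call row $i$ good if $\|X^*(i,:)-X(i,:)\|<\gamma/2$. At most
$16\|\widehat X-X\|_\F^2/\gamma^2$ rows are not good. If this is less than the smallest class size,
each class has a good row. Good rows of different classes have different centers, and there are
only $K$ centers, so all good rows are then clustered correctly.

For nodes, take $X=\bar UO$ with the optimal $O$. Distinct rows of $\bar Z$ are at distance at least
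one, so we may take $\gamma=1/\sigma_1(\bar D)$, and $\|\widehat X-X\|_\F^2\le r\Err(t)^2$. For layers,
take $X=\bar WO$, with $\gamma^2=cm/L$ and $\|\widehat X-X\|_\F^2\le m\Err(t)^2$. The two counts are
at most $16\kappa_0^2nm\Err(t)^2$ and $CL\Err(t)^2$, which give the stated proportions. By the sparsity
condition and $\bar K\ge r$, they are below the smallest class sizes.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Take $r$ communities of size $s=n/r$, where $s$ is a multiple of $128(r-1)$, and let $B_1=I_r/2$.
Then $\bar U=Z_1/\sqrt s$, $\delta_1=s^{-1/2}$ and $\sigma=s/2$. Set $\widehat W^{(0)}=1$,
$\alpha=(63^2-1)^{1/2}$ and $\beta=(1-3906/(r-1))^{1/2}$. Define the rows of
$\sqrt s\,\widehat U^{(0)}$ as follows.
\begin{itemize}
\item In community $1$, there are $s/64$ rows equal to $-e_1$. The others are divided equally among
the vectors $e_1\pm\alpha e_k$, $2\le k\le r$.
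\item In community $k\ge2$, every row is $\beta e_k$.
\end{itemize}
The columns of $\widehat U^{(0)}$ are orthonormal, because $63\alpha^2/64=3906$. Those of
$\widehat U^{(0)}-\bar U$ are orthogonal, with norms $1/4$ and $\sqrt{2-2\beta}<1/4$. Hence
$\Err(0)\le1/4$.

Truncation divides the rows $e_1\pm\alpha e_k$ by $63$ and leaves the others unchanged. The first
column then sums to zero and is supported on community $1$. Normalize it to a unit vector $u$, so
that $\bar U^\top u=0$. Let $A$ be the single layer. The matrix $A\widetilde U$ has only $r$ columns,
so $y=Au=(A-\EE A)u$ lies in the column space of $\widehat U^{(1)}$.

The vector $y$ is supported on community $1$, where each coordinate is a weighted sum of independent
signs with variance $1/4$. Thus $\EE\|y\|^2=s/4$ and $\EE\|y\|^4\le3(s/4)^2$. By the Paley--Zygmund
inequality, $\PP(\|y\|^2\ge s/8)\ge1/12$. Summing over community $1$,
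\[
\EE\|\bar U^\top y\|^2=\frac1{4s}\Big(\sum_{i<j}(u_i+u_j)^2+\sum_iu_i^2\Big)\le\frac12,
\]
so $\PP(\|\bar U^\top y\|^2>12)\le1/24$. With probability at least $1/24$, the unit vector $y/\|y\|$
is therefore at distance at least $\sqrt{1-96/s}\ge1/2$ from the column space of $\bar U$. On this
event $\Err(1)\ge1/2$.\qed

\end{document}
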